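\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Regularity of stable matchings in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Gale--Shapley stable matchings between two densities in the plane, a limiting case of Kantorovich's problem with a nonlinear constraint.
For smooth utilities satisfying monotonicity and single crossing conditions, we find a third order analogue of the Ma--Trudinger--Wang condition.
It is necessary and sufficient for all stable matchings of smooth positive densities to be smooth diffeomorphisms near every interior couple whose members have no other partners.
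If this condition and a uniform form of single crossing hold, the stable matching of bounded, smooth, positive densities on two domains is a smooth diffeomorphism between open subsets of full measure, and all its singularities are caused by the boundary.
The domains need not be convex.
\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In this paper, we develop a regularity theory for the stable marriage problem of Gale and Shapley \cite{GS} between two densities in the plane.
Let $a,b\in C^\infty(\R^2\times\R^2)$ be given utility functions. We say that the man $x$ \emph{prefers} the woman $y'$ to $y$ if $a(x,y')>a(x,y)$, and that $y$ prefers $x'$ to $x$ if $b(x',y)>b(x,y)$.

\begin{definition}
A set $\Gamma\subset\R^2\times\R^2$ is \emph{stable} if there are no $(x,y),(x',y')\in\Gamma$ such that $x$ prefers $y'$ to $y$ and $y'$ prefers $x$ to $x'$.
A \emph{stable matching} of two compactly supported probability densities $f,g$ is a measure $\gamma$ with marginals $f\,dx$, $g\,dy$ whose support $\Gamma$ is stable.
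\end{definition}

The points $p=(x,y)\in\Gamma$ are called \emph{couples}, and $x,y$ are \emph{partners}. A couple is \emph{exclusive} if neither member has another partner.
Define the potential functions
\begin{equation}\label{pot}
u(x)=\min_{y:\,(x,y)\in\Gamma}a(x,y),\qquad v(y)=\min_{x:\,(x,y)\in\Gamma}b(x,y).
\end{equation}
Then stability means that $\phi(x,y,-u(x),-v(y))\le0$, where
\begin{equation}\label{con}
\phi(x,y,t,s)=\min\{t+a(x,y),\ s+b(x,y)\},
\end{equation}
and equality holds on $\Gamma$.

With a sum in place of the minimum, \eqref{con} is Kantorovich's constraint.
Liu \cite{Liu} proposed to study general constraints $\phi$ that are $C^1$ and strictly increasing in $t$ and $s$. These include the near field problems of geometric optics, and they lead to elliptic equations of Monge--Amp\`ere type.
The constraint \eqref{con} is a limit of such constraints, but it is neither differentiable nor strictly increasing, and the elliptic theory does not apply to it.
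We shall see that a parabolic equation takes over.

Our first condition is
\begin{itemize}
\item[($H_1$)] $a_{y_2}>0$ and $b_{x_2}>0$.
\end{itemize}
It allows us to define
\[
\alpha=\frac{a_{y_1}}{a_{y_2}},\qquad \beta=\frac{b_{x_1}}{b_{x_2}},\qquad
X=\partial_{x_1}-\beta\,\partial_{x_2},\qquad Y=\partial_{y_1}-\alpha\,\partial_{y_2}.
\]
The field $X$ is tangent to the indifference curves of the woman, and $Y$ to those of the man. The other two conditions are
\begin{itemize}
\item[($H_2$)] $A:=X\alpha>0$ and $B:=Y\beta>0$;
\item[($H_3$)] $\displaystyle S_a:=\det\frac{\partial(\alpha,Y\alpha)}{\partial(x_1,x_2)}\ge0$ and
$\displaystyle S_b:=\det\frac{\partial(\beta,X\beta)}{\partial(y_1,y_2)}\ge0$.
\end{itemize}
Condition ($H_2$) is a single crossing condition along indifference curves.
The inequality $S_b\geq0$ concerns women whose indifference curves are tangent at $x$: the more desirable the woman, the more her curve bends downwards.

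For global statements we set $K=[-1,1]^2$, $D=[-4,4]^2$, and use a uniform form of ($H_1$)--($H_2$):
\begin{itemize}
\item[($H_2'$)] On $D\times D$, condition ($H_1$) holds, $|\alpha|,|\beta|\le\frac12$, and
\[2|\alpha_{x_2}|<\alpha_{x_1},\qquad 2|\beta_{y_2}|<\beta_{y_1}.\]
\end{itemize}
Near any point where ($H_1$)--($H_2$) hold, ($H_2'$) can be achieved by affine changes of $x$ and $y$, see \S\ref{s5}.
We first record a preliminary fact, which is proved in \S\ref{s2}.

\begin{lemma}\label{lexist}
Assume ($H_2'$), and let $f,g$ be probability densities supported in $K$. Then there is exactly one stable matching $\gamma$, and $\gamma$-almost every couple is exclusive.
\end{lemma}

Given open sets $U,V\subset K$, let
\begin{align*}
U_0&=\{x\in U:\ \text{all partners of $x$ lie in }V\},\\
V_0&=\{y\in V:\ \text{all partners of $y$ lie in }U\}.
\end{align*}
These sets are open, because $\Gamma$ is compact. We can now state the main result.

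\begin{theorem}\label{t1}
Assume ($H_2'$), and that ($H_3$) holds on $D\times D$.
Let $f,g$ be bounded probability densities supported in $K$, which are smooth and positive on open sets $U,V$, respectively. Then
\[\Gamma_0:=\Gamma\cap(U_0\times V_0)\]
is the graph of a $C^\infty$ diffeomorphism $T:U'\to V'$ between open sets.
If $f,g$ vanish outside $U,V$, then $|U\setminus U'|=|V\setminus V'|=0$.
\end{theorem}

In the last case, a point $x\in U$ can be singular only if it has a partner on $\partial V$, or shares a partner with a point of $\partial U$.
Such points can occur, for instance when $U$ is connected and $\overline V$ is not.
The second result shows that ($H_3$) is the exact condition for local regularity.

\begin{theorem}\label{t2}
Assume that ($H_1$)--($H_2$) hold at $p^\circ=(x^\circ,y^\circ)$.
\begin{itemize}
\item[(i)] Suppose that ($H_3$) holds near $p^\circ$, and that $f,g$ are smooth and positive near $x^\circ,y^\circ$.
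If $p^\circ$ is an exclusive couple of a stable matching of $f,g$, then near $p^\circ$ its support is the graph of a $C^\infty$ diffeomorphism.
\item[(ii)] Suppose that ($H_3$) fails at $p^\circ$.
Then there exist bounded domains $U\ni x^\circ$, $V\ni y^\circ$, and smooth probability densities on them, bounded between positive constants, with the following property.
They have a stable matching whose support is the graph of a homeomorphism $T:\overline U\to\overline V$, with $T(U)=V$ and $Tx^\circ=y^\circ$, and either $T$ is not Lipschitz near $x^\circ$ or $T^{-1}$ is not Lipschitz near $y^\circ$.
\end{itemize}
\end{theorem}

In optimal transportation, the corresponding results are the regularity theorems of Caffarelli \cite{Caf} and Ma, Trudinger and Wang \cite{MTW}, and Loeper's proof that the weak MTW condition is necessary \cite{Lo}; see \cite{Fig,DF} for partial regularity on nonconvex domains.
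For smooth nonlinear constraints, that is for generated Jacobian equations, see \cite{Tr,GK,Jh}.

For stable matchings of continuous populations, existence is known in great generality \cite{GrK}, and uniqueness was studied in \cite{AL} when one side is finite.
When $a=b$, Echenique, Root and Sandomirskiy \cite{ERS} obtain stable matchings as limits of optimal plans and describe their structure on the line. They also report an example of P\k{e}ski, with $a=b$, in which stable matchings are described by partial differential equations.
The closest analytic work we know is that of Bogachev and Kolesnikov \cite{BK}. Their transport by Gauss maps formally corresponds to $a=|y|$, $b=x\cdot y/|y|$, and they show that its level sets move by a Gauss curvature flow if the potential is smooth.
We are not aware of an earlier regularity theorem for stable matchings in which tastes vary on both sides and types are two-dimensional.

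The difficulty is that stability is a purely combinatorial condition, and the potentials \eqref{pot} are not known to be continuous.
We construct a time variable from the matching itself. We show that $\Gamma_0$ is foliated by ordered curves, and that the distance between two of them satisfies a Harnack inequality.
Conservation of mass then becomes a uniformly parabolic equation for the motion of these curves. In the simplest example it is exactly the heat equation, see \S\ref{ss62}.
The ordering uses the dimension two. We do not treat higher dimensions, the case $AB<0$, or partial regularity without ($H_3$).

The rest of the paper is arranged as follows. In \S\ref{s2} we order the couples and prove Lemma \ref{lexist}.
In \S\ref{s3} we describe the set of partners of a point, and in \S\ref{s4} we construct the foliation.
In \S\ref{s5} we derive the equation and prove Theorems \ref{t1} and \ref{t2}.
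Examples and an application to finite markets are given in \S\ref{s6}.

\section{Existence and uniqueness}\label{s2}

Until the proof of Theorem \ref{t2} we assume ($H_2'$), and all stable sets lie in $K\times K$.
Every statement has a \emph{dual}, obtained by exchanging men and women.
The letters $c,C$ denote positive constants.

Call a vector $e$ \emph{flat} if $|e_2|\le|e_1|$, and \emph{steep} otherwise. Integrating along segments in $D$, we obtain:
\begin{itemize}
\item[(F1)] If $y_2'-y_2>\frac12|y_1'-y_1|$, then every man prefers $y'$ to $y$. In particular this holds if $y'-y$ is steep and points upwards.
\item[(F2)] If $y'-y$ is flat and $y_1'\ge y_1$, then $\beta(x,y')-\beta(x,y)\ge c|y'-y|$ for all $x\in D$.
\end{itemize}
For $x\in K$, $y\in D$, the indifference curve of $y$ through $x$ is the graph of the solution $I=I_{x,y}:[-1,1]\to[-2,2]$ of
\begin{equation}\label{ind}
I'(s)=-\beta\big((s,I(s)),y\big),\qquad I(x_1)=x_2 .
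\end{equation}
Thus $y$ prefers $x'\in K$ to $x$ if and only if $x_2'>I_{x,y}(x_1')$.
Dually, $I^*_{x,y}$ denotes the indifference curve of $x$ through $y$.
Subtracting two equations \eqref{ind} and using (F2), we get
\begin{equation}\label{sc}
\frac{I_{x,y}(s)-I_{x,y'}(s)}{s-x_1}\ge c|y'-y|\qquad\text{if $y'-y$ is flat, $y_1'\ge y_1$, $s\neq x_1$.}
\end{equation}
The dual of (F1), together with \eqref{sc}, gives:
\begin{itemize}
\item[(F3)] If $b(x,y)\ge b(x',y)$ and $b(x',y')\ge b(x,y')$, then $x'-x$ is flat. If moreover $y'-y$ is flat and $y_1'>y_1$, then $x_1'\ge x_1$.
\end{itemize}

For couples $p=(x,y)$, $p'=(x',y')$, write $p\prec p'$ if $x$ prefers $y'$ to $y$, or $y$ prefers $x'$ to $x$. This is an open relation.
The next proof rests on finding a pair of mutual first choices, a familiar device for finite markets \cite{Cl}.

\begin{lemma}\label{lcycle}
A stable set contains no cycle $p^1\prec p^2\prec\dots\prec p^j\prec p^1$.
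\end{lemma}

\begin{proof}
Suppose there is a cycle, and discard all other couples.
For each woman $y$ choose a man $\mu(y)$ maximising $b(\cdot,y)$, taking one of her partners if possible. Choose $\nu(x)$ for each man $x$ in the dual way.
By (F3), two points in the range of $\mu$ differ by a flat vector, so this range is totally ordered by the first coordinate. The same holds for $\nu$.
By (F3) again, each of $\mu,\nu$ is nondecreasing on the range of the other.
Hence $\mu\circ\nu$ is a nondecreasing map of a finite chain into itself, and has a fixed point $x$. Let $y=\nu(x)$, so that $x=\mu(y)$.

If $(x,y)$ is a couple, it has no successor in the cycle, which is absurd.
Otherwise, by our rule of choice, $x$ and $y$ prefer each other to their partners, contrary to stability.
\end{proof}

\begin{lemma}\label{lae}
In a compact stable set, the men with more than one partner form a Lebesgue null set.
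\end{lemma}

\begin{proof}
For rational $q$ and $\varepsilon>0$, let $E$ be the compact set of men $x$ having both a partner with $\beta(x,\cdot)\le q-\varepsilon$ and a partner with $\beta(x,\cdot)\ge q+\varepsilon$.
Suppose that $x$ and $x'=x+h(1,-q)$ lie in $E$, with $h>0$ small. Then a partner of $x$ prefers $x'$, and a partner of $x'$ prefers $x$. This contradicts Lemma \ref{lcycle}.
So $E$ meets each line of slope $-q$ in a finite set, and $|E|=0$.

Hence for almost every $x$ all partners give the same value of $\beta(x,\cdot)$. By (F2) and (F1), distinct partners of such an $x$ give distinct values of $a(x,\cdot)$.
Now if $(x,y),(x',y')$ are couples with $x'=x+(0,h)$, $h>0$, then $y$ prefers $x'$, and stability gives
\begin{equation}\label{vert}
a(x',y')\ge a(x',y)\ge a(x,y)-Ch.
\end{equation}
So along a vertical line, the intervals spanned by the values $a(x,y)+Cx_2$, with $y$ a partner of $x$, have disjoint interiors. Only countably many are nontrivial, and Fubini's theorem completes the proof.
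\end{proof}

\begin{proof}[Proof of Lemma \ref{lexist}]
For existence, as in \cite{GrK}, approximate $f,g$ weakly by uniform measures on $j$ points of $K$, and apply the Gale--Shapley theorem with ties broken arbitrarily.
Each point in the support of a weak limit is a limit of couples, so this support is stable.

Let $\gamma$ be any stable matching, with potentials \eqref{pot}. The set
\[\hat\Gamma=\{(x,y):\ a(x,y)\ge u(x),\ b(x,y)\ge v(y)\},\]
where $x,y$ range over the projections of $\Gamma$, is stable and contains $\Gamma$. It is compact since $u,v$ are lower semicontinuous.
By Lemma \ref{lae} and its dual, almost every couple is exclusive, $\gamma$ is induced by an almost everywhere invertible map $T$, and $Tx$ is the only partner of $x$ in $\hat\Gamma$ for almost every $x$.

Let $T'$ and $\hat\Gamma'$ correspond to another stable matching. The map $S=T^{-1}T'$ preserves $f\,dx$. Set
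\[E=\{x:\ T'x\ne Tx,\ a(x,T'x)\ge a(x,Tx)\}.\]
For almost every $x\in E$, with $y=T'x=TSx$, we have $(x,y)\notin\hat\Gamma$, and hence $b(x,y)<b(Sx,y)$.
Then $Sx\ne x$, so $(Sx,y)\notin\hat\Gamma'$, and hence $a(Sx,y)<a(Sx,T'Sx)$. Thus $Sx\in E$, with strict inequality.
It follows that the couples $p^j=(S^jx,TS^jx)$ satisfy $p^j\prec p^{j+1}$ for all $j\ge1$.
By Poincar\'e recurrence, for almost every $x$ a subsequence of $p^j$ tends to $p^1$. Then $p^j\prec p^2$ for some $j>2$, contrary to Lemma \ref{lcycle}.
So $E$ is null, and by symmetry $T=T'$ almost everywhere.
\end{proof}

\section{The set of partners}\label{s3}

From now until the proof of Theorem \ref{t2}, the hypotheses of Theorem \ref{t1} are in force.
The level curves of $\beta(x,\cdot)$ in $D$ satisfy
\[dy_1/dy_2=-\omega(x,y),\qquad \omega:=\beta_{y_2}/\beta_{y_1},\qquad |\omega|<\tfrac12 .\]
We call them \emph{$x$-curves}.
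Since $(X\beta)_{y_i}=X\beta_{y_i}-\beta_{x_2}\beta_{y_i}$, and dually for $\alpha$, we have
\begin{equation}\label{Sform}
S_b=\beta_{y_1}^2\,X\omega,\qquad S_a=\alpha_{x_1}Y\alpha_{x_2}-\alpha_{x_2}Y\alpha_{x_1}.
\end{equation}
The following lemma plays the role of Loeper's maximum principle \cite{Lo}.

\begin{lemma}\label{lmax}
Let $x\in K$. If $y'$ is reached from $y$ by moving upwards along an $x$-curve, then $I_{x,y'}\le I_{x,y}$.
\end{lemma}

\begin{proof}
Let $\dot I$ be the derivative of $I_{x,y}$ with respect to $y_2$ along the curve. Then $\dot I(x_1)=0$ and, by \eqref{ind},
\[\dot I'(s)+\beta_{x_2}\dot I(s)=-\beta_{y_1}\big[\omega((s,I(s)),y)-\omega(x,y)\big].\]
By \eqref{Sform} and ($H_3$), the bracket is nonnegative for $s>x_1$ and nonpositive for $s<x_1$. Hence $\dot I\le0$.
\end{proof}

Next we exclude ties. The argument compares areas, in the spirit of Aleksandrov's proof of strict convexity in the plane.

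\begin{lemma}\label{lflat}
Let $p=(x,y)$, $p'=(x',y')$ be couples, with $x$ or $x'$ in $U$.
If $x'$ lies on the graph of $I=I_{x,y}$ and $I_{x',y'}\le I$, then $x=x'$.
\end{lemma}

\begin{proof}
Suppose $x\neq x'$. Choose a nontrivial compact interval $\mathcal J$ strictly between $x_1$ and $x_1'$, over which the graph of $I$ lies in $U$. For small $\varepsilon$, the set
\[E_\varepsilon=\{\hat x:\ \hat x_1\in\mathcal J,\ 0<\hat x_2-I(\hat x_1)<\varepsilon\}\]
has $f$-mass at least $c\varepsilon$. We show that its partners occupy area $o(\varepsilon)$, which is impossible as $g$ is bounded.

Let $\hat p=(\hat x,\hat y)\in\Gamma$ with $\hat x\in E_\varepsilon$. Both $y$ and $y'$ prefer $\hat x$ to their partners, so $p\prec\hat p$ and $p'\prec\hat p$.
By Lemma \ref{lcycle} the reverse relations fail. Therefore
\begin{equation}\label{low}
a(\hat x,\hat y)\ge a(\hat x,y),\qquad I_{\hat x,\hat y}\ge I\ \text{ at $x_1$ and at $x_1'$}.
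\end{equation}
Let $\check x=(\hat x_1,I(\hat x_1))$, and follow the $\check x$-curve upwards from $y$.
It reaches the top side of $D$ at a point with first coordinate in $[-\frac72,\frac72]$, which $\hat x$ prefers to $\hat y$ by (F1).
So it contains a point $\bar y$ with $a(\hat x,\bar y)=a(\hat x,\hat y)$, and $\hat y-\bar y$ is flat.

By Lemma \ref{lmax}, $I_{\check x,\bar y}\le I$. By \eqref{sc}, it follows that $I_{\check x,\hat y}\le I-c|\hat y-\bar y|$ at one of $x_1,x_1'$.
As $|\hat x-\check x|<\varepsilon$, comparison with \eqref{low} yields $|\hat y-\bar y|\le C\varepsilon$. Consequently
\begin{equation}\label{up}
I_{\hat x,\hat y}\le I+C\varepsilon\ \text{ on }[-1,1],\qquad |\psi(\hat y)|\le C\varepsilon,
\end{equation}
where $\psi=b(x',\cdot)-b(x,\cdot)$. The second inequality follows from the first and \eqref{low}.

Any limit $(x^*,y^*)$ of such couples $\hat p$, as $\varepsilon\to0$, thus satisfies $I_{x^*,y^*}\le I$ and $\psi(y^*)=0$.
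Suppose that $(x^{**},y^{**})$ is another limit, with $y^{**}\ne y^*$. Both women are indifferent between $x$ and $x'$, so $y^*-y^{**}$ is steep by \eqref{sc}. We may assume that it points upwards.
For $\hat p$ close to $(x^{**},y^{**})$, the man $\hat x$ then prefers $y^*$ to $\hat y$. Also $y^*$ prefers $\hat x$ to $x^*$, since $\hat x$ lies strictly above the graph of $I$. This contradicts stability.

So all partners of $E_\varepsilon$ lie within distance $o(1)$ of a single point $y^*$. By \eqref{sc}, $\psi_{y_1}(y^*)\ne0$, and \eqref{up} shows that they occupy area $o(\varepsilon)$.
\end{proof}

\begin{lemma}\label{larc}
For each $x\in U_0$, the partners of $x$ form an arc of an $x$-curve, possibly a single point.
\end{lemma}

\begin{proof}
Let $y^+$ be a partner of $x$ maximising $a(x,\cdot)$, and let $y^-$ be any partner. Follow the $x$-curve downwards from $y^+$.
Let $\tilde y\in V$ be a point on it with
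\[a(x,y^-)<a(x,\tilde y)<a(x,y^+),\]
and let $\tilde x$ be a partner of $\tilde y$.
The man $x$ prefers $\tilde y$ to $y^-$, and $\tilde x$ prefers $y^+$ to $\tilde y$ by (F1). Hence, by stability,
\[I_{x,\tilde y}(\tilde x_1)\le\tilde x_2\le I_{x,y^+}(\tilde x_1).\]
But $I_{x,y^+}\le I_{x,\tilde y}$ by Lemma \ref{lmax}, so both inequalities are equalities. Lemma \ref{lflat}, applied to $(\tilde x,\tilde y)$ and $(x,y^+)$, gives $\tilde x=x$.

Thus the curve consists of partners of $x$ as long as it stays in $V$ and above the level $a(x,y^-)$.
The partners form a compact subset of $V$, so the curve reaches this level at a partner of $x$.
By the dual of Lemma \ref{lflat}, that partner is $y^-$.
\end{proof}

In particular, for $x\in U_0$ the number $\bar\beta(x)=\beta(x,y)$ does not depend on the partner $y$. Since $\Gamma$ is compact, $\bar\beta$ is continuous on $U_0$.

\section{The foliation}\label{s4}

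By Lemma \ref{lcycle} and the order extension principle, there is a total order on $\Gamma$ such that $p\prec p'$ implies $p<p'$. No measurability of this order will be needed.
For $p\in\Gamma$, define the $\frac12$-Lipschitz functions
\[k_p=\inf_{(x,y)\ge p}I_{x,y},\qquad l_p=\inf_{(x,y)\ge p}I^*_{x,y}.\]
They are nondecreasing in $p$. For $(x,y)\in\Gamma$ we have
\begin{equation}\label{sep}
\begin{aligned}
x_2\ge k_p(x_1),\quad y_2\ge l_p(y_1)&\qquad\text{if }(x,y)\ge p,\\
x_2\le k_p(x_1),\quad y_2\le l_p(y_1)&\qquad\text{if }(x,y)\le p.
\end{aligned}
\end{equation}
The second line holds because nobody prefers a member of a lower couple.
For $p\in\Gamma_0$, define the \emph{leaf}
\[L_p=\{(x,y)\in\Gamma_0:\ x_2=k_p(x_1),\ y_2=l_p(y_1)\},\]
which contains $p$. We shall use Minty's variable $z$ \cite{Mi} and two differential forms:
\[z=x_1+y_1,\qquad \theta=dx_2+\beta\,dx_1,\qquad\theta^*=dy_2+\alpha\,dy_1 .\]

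\begin{lemma}\label{lleaf}
The function $z$ maps $L_p$ bijectively onto an open subset of $\R$, with $2$-Lipschitz inverse.
Along $L_p$, both $x_1$ and $y_1$ are strictly increasing in $z$, and $\theta=\theta^*=0$. Moreover,
\begin{equation}\label{supp}
k_p\le I_{x,y},\qquad l_p\le I^*_{x,y}\qquad\text{for all }(x,y)\in L_p .
\end{equation}
\end{lemma}

\begin{proof}
Write $k,l$ for $k_p,l_p$, and let $x\in U_0$ lie on the graph of $k$.
By \eqref{sep}, men strictly above this graph belong only to couples $>p$. Passing to the limit, $x$ has a partner $y^+$ on or above the graph of $l$, with $I_{x,y^+}\ge k$.
Similarly, $x$ has a partner on or below the graph of $l$.
The arc of partners is steep, so it meets the graph of $l$ in exactly one point $y$. By compactness, $y$ depends continuously on $x$.

By Lemma \ref{lmax}, $I_{x,y}\ge I_{x,y^+}\ge k$, with equality at $x_1$.
Hence $k'(x_1)=-\bar\beta(x)$ wherever $k$ is differentiable. Since $\bar\beta$ is continuous, the part of the graph of $k$ in $U_0$ is $C^1$, and this identity holds on all of it.

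Together with the dual statements, this proves \eqref{supp} and shows that $L_p$ is the graph of a homeomorphism between relatively open subsets of the graphs of $k$ and $l$.
By \eqref{supp} and (F3) this homeomorphism is increasing in the first coordinates. The remaining assertions follow.
\end{proof}

Fix $p^\circ\in\Gamma_0$, and put $\xi=x_1$ and $Z=X-Y$, so that $Zz=0$ and $Z\xi=1$. Let $z^\circ,\xi^\circ$ be the values of $z,\xi$ at $p^\circ$.
Let $w=(w^1,w^2)$ be the solution of $Zw=0$ which equals $(x_2,y_2)$ on $\{\xi=\xi^\circ\}$.
Then $(z,\xi,w)$ are coordinates on a small coordinate cube $\mathcal Q\Subset U_0\times V_0$ centred at $p^\circ$, in which $Z=\partial_\xi$. Write
\[(x_2,y_2)=\Lambda(z,\xi,w),\qquad M=\partial\Lambda/\partial w,\qquad J=Yw .\]
The matrix $M$ is close to the identity. The forms $\theta,\theta^*$ vanish on $Z$ and on $Y=\partial_z+J\cdot\partial_w$, and $[Z,Y]=B\partial_{x_2}-A\partial_{y_2}$. Therefore
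\begin{equation}\label{frame}
(\theta,\theta^*)=M(dw-J\,dz),\qquad MJ_\xi=(B,-A).
\end{equation}
In particular $J^1_\xi>0>J^2_\xi$. So near $p^\circ$ we may use $\zeta=J^1$ as a coordinate in place of $\xi$, and write $J^2=F(z,w,\zeta)$ with $F_\zeta<0$. Along each leaf,
\begin{equation}\label{hor}
w^1_z=\zeta,\qquad w^2_z=F(z,w,\zeta).
\end{equation}

The leaves are closed in $U_0\times V_0$. By Lemma \ref{lleaf}, if $r$ is small then the leaf of every $p\in\Gamma\cap B_r(p^\circ)$ is defined for $|z-z^\circ|\le2r$ and stays in $\mathcal Q$.
We restrict the leaves to this interval. Let $\tau(p)$ be the value of $w^1+w^2$ on $L_p$ at $z=z^\circ$, minus its value at $p^\circ$.

\begin{lemma}[Harnack inequality]\label{lharnack}
Let $p\ge\tilde p$ be couples in $B_r(p^\circ)$, with leaves $(\xi(z),w(z))$ and $(\tilde\xi(z),\tilde w(z))$. Then
\begin{equation}\label{env}
\Lambda(z,s,w(z))\ge\big(k_p(s),\,l_p(z-s)\big)
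\end{equation}
componentwise, for all $s$ in the $\xi$-range of $\mathcal Q$, with equality at $s=\xi(z)$. Furthermore,
\begin{equation}\label{har}
c\,(\tau(p)-\tau(\tilde p))\le|w(z)-\tilde w(z)|\le C\,(\tau(p)-\tau(\tilde p)).
\end{equation}
\end{lemma}

\begin{proof}
Follow the orbit of $Z$ from a point $(x,y)\in L_p$. As the man moves to the right, the woman moves to the left along a flat curve.
By (F2), the slope of his path is then at least $-\beta(\cdot,y)$; when he moves to the left it is at most $-\beta(\cdot,y)$.
So he stays on or above the graph of $I_{x,y}$. Dually, she stays on or above that of $I^*_{x,y}$. Now \eqref{env} follows from \eqref{supp}.

Taking $s=\tilde\xi(z)$, and using $k_p\ge k_{\tilde p}$ and $l_p\ge l_{\tilde p}$, we get $\Lambda(z,\tilde\xi,w)\ge\Lambda(z,\tilde\xi,\tilde w)$.
As $M$ is close to the identity, $d=w-\tilde w$ lies in a small conical neighbourhood of the positive quadrant.

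Let $\bar F_w,\bar F_\zeta$ be the averages of $F_w,F_\zeta$ over the segment from $(\tilde w,\tilde\zeta)$ to $(w,\zeta)$. They are uniformly Lipschitz in $z$, by Lemma \ref{lleaf}. Put $e=d^2-\bar F_\zeta d^1$.
If $\mathcal Q$ is small, both $e$ and $d^1+d^2$ lie between $c|d|$ and $C|d|$. By \eqref{hor},
\begin{equation}\label{ez}
e_z=\bar F_w\cdot d-(\bar F_\zeta)_z\,d^1 .
\end{equation}
Hence $|e_z|\le Ce$, and \eqref{har} follows from Gronwall's inequality.
\end{proof}

\begin{lemma}\label{lchart}
For small $\delta$, the map $(z,\tau)$ is a homeomorphism from an open neighbourhood of $p^\circ$ in $\Gamma$ onto $R=\{|z-z^\circ|<\delta,\ |\tau|<\delta\}$.
Its inverse $p(z,\tau)$ is Lipschitz in $z$ and $\frac12$-H\"older in $\tau$, and $w(z,\tau)$ is Lipschitz.
\end{lemma}

\begin{proof}
By \eqref{har} and \eqref{hor}, two leaves coincide if they meet, or if they have the same value of $\tau$. Also, $\tau$ is Lipschitz on $\Gamma\cap B_r(p^\circ)$.
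Since $\zeta=w^1_z$ is Lipschitz in $z$, interpolation gives $|\zeta-\tilde\zeta|\le C|\tau-\tilde\tau|^{1/2}$.
So for small $\delta$, the part $|z-z^\circ|\le\delta$ of any leaf with $|\tau|\le\delta$ lies in $B_{r/2}(p^\circ)$.
In particular, the values of $\tau$ in $[-\delta,\delta]$ form a closed set containing $0$.
It remains to show that each value $\tau(p)$ is a limit of larger values and of smaller values, for then this set is the whole interval.

Let $p=(x,y)$. If $y$ is not the highest partner of $x$, we move $y$ slightly upwards along the arc of partners.
If it is the highest, then by \eqref{vert} the partners of $x+(0,h)$ tend to $y$ as $h\downarrow0$.
In both cases we obtain couples $p'\to p$ with a member strictly above the graph of $k_p$ or $l_p$.
Then $p'>p$ by \eqref{sep}, and $p'\notin L_p$, so $\tau(p')>\tau(p)$.
Smaller values are obtained in the same way, using the lowest partner and $x-(0,h)$.
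\end{proof}

\section{The parabolic equation and regularity}\label{s5}

On $R$ we define, almost everywhere,
\[m=\xi_z\in[0,1],\qquad (P,Q)=Mw_\tau,\qquad N=w^2_\tau-F_\zeta w^1_\tau .\]
As the next proof shows, $P$ and $Q$ are the vertical speeds of the two projections of a leaf.

\begin{lemma}\label{leq}
We have $c\le N\le C$ and
\begin{equation}\label{mass}
f(x)\,mP=g(y)\,(1-m)Q
\end{equation}
almost everywhere in $R$. There are smooth functions $\Psi=(\Psi^1,\Psi^2)$ and $G$ on $\mathcal Q\times[0,1]$, with $\Psi^1_m\le-c$, such that
\begin{equation}\label{sys}
w_\tau=N\,\Psi(p,m),\qquad N_z=N\,G(p,m).
\end{equation}
\end{lemma}

\begin{proof}
For each value of $\tau$ choose one couple $p$ with that value, and write $k(\cdot,\tau)=k_p$. This function is nondecreasing in $\tau$.
The map $(z,\tau)\mapsto(s,\tau)=(\xi(z,\tau),\tau)$ is a homeomorphism of $R$ onto an open set $\Omega$.
For $s=\xi(z,\tau)$, \eqref{env} gives
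\begin{equation}\label{env2}
k(s,\tau')-k(s,\tau)\le\Lambda^1(z,s,w(z,\tau'))-\Lambda^1(z,s,w(z,\tau))
\end{equation}
for all $\tau'$. So $k$ is Lipschitz in $\tau$ on $\Omega$.
Letting $\tau'\to\tau$ from both sides in \eqref{env2}, we find that $k_\tau(s,\tau)=P(z,\tau)$ whenever both exist. This is the case almost everywhere with respect to $ds\,d\tau=m\,dz\,d\tau$.

The man in the couple labelled $(s,\tau)$ is $(s,k(s,\tau))$. By Lemma \ref{lae}, the $\gamma$-measure of a Borel set of couples is the $f$-mass of its men.
Changing variables on each vertical line, we see that
\[d\gamma=f\,k_\tau\,ds\,d\tau=f\,mP\,dz\,d\tau .\]
Dually, $d\gamma=g\,(1-m)Q\,dz\,d\tau$. This proves \eqref{mass}.

The covector $(-F_\zeta,1)$ annihilates $J_\xi$. So by \eqref{frame}, $N=\sigma\,(P/B+Q/A)$ for a smooth function $\sigma$ on $\mathcal Q$, which is positive because $\sigma(p^\circ)=A(p^\circ)$.
Combining this with \eqref{mass}, we get
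\begin{equation}\label{PQ}
P=\frac{BN}{\sigma}\Theta,\qquad Q=\frac{AN}{\sigma}(1-\Theta),\qquad
\Theta=\frac{gA(1-m)}{gA(1-m)+fBm}.
\end{equation}
Hence $w_\tau=M^{-1}(P,Q)=N\Psi$, where
\[\Psi=\sigma^{-1}\big(\Theta J_\xi+M^{-1}(0,A)\big).\]
Since $\Theta_m\le-c$ on $[0,1]$ and $J^1_\xi\geq c$, we have $\Psi^1_m\le-c$.

Finally, apply \eqref{ez} to the leaves $\tau+h$ and $\tau$, divide by $h$, and let $h\downarrow0$.
Then $d/h\to w_\tau$ and $e/h\to N$ boundedly almost everywhere, and \eqref{har} gives $c\le N\le C$.
Also $(\bar F_\zeta)_z$ tends in $L^1_{loc}$ to the total derivative $(F_\zeta)_z$, by continuity of translations. Thus
\[N_z=F_w\cdot w_\tau-(F_\zeta)_z\,w^1_\tau\]
in the sense of distributions. Since $p_z=mX+(1-m)Y$, the right hand side has the form $NG(p,m)$.
\end{proof}

By \eqref{sys}, $N=N_0(\tau)\exp\int_{z^\circ}^zG$, with $c\le N_0\le C$.
The equations are invariant under increasing bi-Lipschitz changes of $\tau$. Replacing $\tau$ by $\int_0^\tau N_0$, we may assume
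\begin{equation}\label{Nexp}
N=\exp\int_{z^\circ}^zG(p,m)\,dz .
\end{equation}

Set $t=-\tau$, and let $C^{j+\varepsilon}$ denote the parabolic H\"older spaces.
We use two standard interior estimates \cite[Chapters III and IV]{LSU}, for a coefficient $c\le\mathsf a\le C$.
First, bounded weak solutions of $q_t=(\mathsf aq_z+\mathsf e)_z$ with $\mathsf e$ bounded satisfy a $C^\varepsilon$ estimate for some $\varepsilon\in(0,1)$ (De Giorgi--Nash).
Second, if $\mathsf a,\mathsf e\in C^{j+\varepsilon}$, classical solutions of $q_t=\mathsf aq_{zz}+\mathsf e$ belong to $C^{j+2+\varepsilon}$, with an estimate (Schauder).

\begin{lemma}\label{lsmooth}
The map $p(z,\tau)$ is $C^\infty$ near $(z^\circ,0)$.
\end{lemma}

\begin{proof}
Since $\xi$ is a smooth function of $(z,w,\zeta)$, we have by \eqref{hor}
\[m=\lambda_1(p)\,w^1_{zz}+\lambda_0(p),\]
with $\lambda_0,\lambda_1$ smooth and $\lambda_1=1/J^1_\xi>0$.
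So $w^1_t=-N\Psi^1(p,m)$ is uniformly parabolic, and $w^1_{zz}$ is bounded.
Let $q=(w^1(z+h,t)-w^1(z,t))/h$. As $p$ and $N$ are Lipschitz in $z$, the integral mean value formula gives
\begin{equation}\label{dq}
q_t=\mathsf a\,q_{zz}+\mathsf e,\qquad c\le\mathsf a\le C,\quad|\mathsf e|\le C,
\end{equation}
uniformly in $h$. Thus $q_z$ is a uniformly bounded weak solution of the differentiated equation, which has divergence form.
Applying the De Giorgi--Nash estimate and letting $h\to0$, we obtain $w^1_{zz}\in C^\varepsilon$.
Here and below we shrink the rectangle about $(z^\circ,0)$.

Now $m$, $p_z$, $N$, $N_z$ and $w_t$ belong to $C^\varepsilon$, by \eqref{sys} and \eqref{Nexp}.
So $\mathsf a,\mathsf e$ in \eqref{dq} are bounded in $C^\varepsilon$ uniformly in $h$, and the Schauder estimate gives $\zeta\in C^{2+\varepsilon}$. In the limit,
\[\zeta_t=N\,\mathcal A(p,m)\,\zeta_{zz}+N\,\mathcal E(p,m),\]
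with smooth functions $\mathcal A>0$ and $\mathcal E$.

Suppose that $\zeta\in C^{j+1+\varepsilon}$ and $w\in C^{j+\varepsilon}$, which we know for $j=1$.
Then $p,m\in C^{j+\varepsilon}$, and $N\in C^{j+\varepsilon}$ by \eqref{Nexp}.
Hence $\zeta\in C^{j+2+\varepsilon}$ by the Schauder estimate, and $w\in C^{j+1+\varepsilon}$ by \eqref{hor} and \eqref{sys}.
The lemma follows by induction.
\end{proof}

It remains to show that $m$ avoids the values $0$ and $1$. Here ($H_3$) enters for a second time, through the following identity.

\begin{lemma}\label{lid}
Let $p(z,\tau)$ be any smooth map into $D\times D$ with $x_1+y_1=z$, $\theta=P\,d\tau$ and $\theta^*=Q\,d\tau$. Put $\xi=x_1$ and $m=\xi_z$. Then
\begin{equation}\label{str}
\begin{aligned}
P_z&=B\xi_\tau-m(\beta_{x_2}P+\beta_{y_2}Q),\\
Q_z&=-A\xi_\tau-(1-m)(\alpha_{x_2}P+\alpha_{y_2}Q).
\end{aligned}
\end{equation}
If $Q=\rho m$ with $\rho$ smooth, then for some smooth functions $c_0,c_1$,
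\begin{equation}\label{meq}
-m_\tau=\frac{\rho}{A}\,m_{zz}+c_1m_z+c_0m+\frac{P}{A^2}\,S_a .
\end{equation}
These identities do not require ($H_3$), and they also hold for formal power series.
\end{lemma}

\begin{proof}
We obtain \eqref{str} from $d\theta=d\beta\wedge dx_1$ and $d\theta^*=d\alpha\wedge dy_1$, using $dy_1\wedge dx_1=\xi_\tau\,dz\wedge d\tau$ and, for any function $h$,
\[dh=Xh\,dx_1+Yh\,dy_1+h_{x_2}\theta+h_{y_2}\theta^*.\]
Let $\chi=\alpha_{x_2}/A$, and let $\equiv$ denote equality modulo smooth multiples of $m$ and $m_z$.
Then $Q\equiv Q_z\equiv0$ and $\chi_z\equiv Y\chi$. By \eqref{str}, $\xi_\tau\equiv-\chi P$ and $P_z\equiv-B\chi P$.
Dividing the second equation of \eqref{str} by $A$ and differentiating in $z$, we find
\[-m_\tau\equiv\frac\rho A\,m_{zz}+(\chi P)_z\equiv\frac\rho A\,m_{zz}+(Y\chi-B\chi^2)P .\]
Since $A=\alpha_{x_1}-\beta\alpha_{x_2}$ and $Y\beta=B$, \eqref{Sform} gives $A^2\,Y\chi=S_a+B\alpha_{x_2}^2$. This proves \eqref{meq}.
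\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Let $p^\circ\in\Gamma_0$. By Lemma \ref{lsmooth}, \eqref{frame} and \eqref{PQ}, Lemma \ref{lid} applies with $\rho>0$ and $P\ge0$.
Since $S_a\ge0$, \eqref{meq} shows that $m\ge0$ is a supersolution of a linear parabolic equation in $(z,t)$.
If $m(z^\circ,0)=0$, the strong maximum principle gives $m(\cdot,0)=0$ near $z^\circ$. This is impossible, as $x_1$ is strictly increasing along leaves.
Hence $m>0$ at $p^\circ$, and dually $m<1$.

By \eqref{PQ}, $P,Q>0$ at $p^\circ$. Since
\begin{equation}\label{jac}
dx_1\wedge dx_2=mP\,dz\wedge d\tau,\qquad dy_1\wedge dy_2=(1-m)Q\,dz\wedge d\tau,
\end{equation}
$\Gamma$ is the graph of a smooth diffeomorphism near $p^\circ$.
In particular $y^\circ$ is isolated among the partners of $x^\circ$, and vice versa. By Lemma \ref{larc} and its dual, $p^\circ$ is exclusive.
So both projections of $\Gamma_0$ are injective local diffeomorphisms, which is the first assertion.

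If $f,g$ vanish outside $U,V$, then almost every couple is exclusive and lies in $U\times V$, and hence lies in $\Gamma_0$. This gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
We first reduce to ($H_2'$). Take $x^\circ$ as the origin, and use the basis
\[\varepsilon(1,-\beta),\qquad\varepsilon(-\alpha_{x_2},\alpha_{x_1}),\]
evaluated at $p^\circ$, whose determinant is $\varepsilon^2A>0$. Make the dual change in $y$.
In the new coordinates ($H_1$) holds at $p^\circ$, and there $\alpha=\beta=\alpha_{x_2}=\beta_{y_2}=0$ and $\alpha_{x_1},\beta_{y_1}>0$. So ($H_2'$) holds for small $\varepsilon$.
The change replaces $\beta$ by $h(\beta)$ with $h'>0$, and multiplies $X$ by a positive function of $\beta$. Hence it multiplies $S_b$ by a positive factor, and likewise $S_a$.

(i) Restrict $\gamma$ to $K\times K$, in the new coordinates, and normalise it. For small $\varepsilon$ we obtain a stable matching of bounded densities.
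Since $p^\circ$ is exclusive and $\Gamma$ is compact, these densities are constant multiples of $f,g$ on some neighbourhoods $U,V$ of $x^\circ,y^\circ$.
Then $p^\circ\in U_0\times V_0$, and Theorem \ref{t1} applies.

(ii) We may assume $S_a(p^\circ)<0$. We use the coordinates $(z,\xi,w)$ of \S\ref{s4}, which depend only on $a,b$. Consider the system
\begin{equation}\label{ck}
w_z=J,\qquad \xi_z=\frac{Q}{P+Q},\qquad\text{where }(P,Q)=Mw_\tau .
\end{equation}
As Cauchy data on $z=0$, we take the curve through $p^\circ$ which solves
\[\xi_\tau=-\alpha_{x_2}/A,\qquad Mw_\tau=(1-\tau^2,\tau^2).\]
As \eqref{ck} is solved for the $z$-derivatives, it has a formal power series solution at the origin.
On $z=0$ we have $m=\tau^2$, and $Q_z=O(\tau^2)$ by \eqref{str}, so that $m_z=O(\tau^2)$.
Then \eqref{meq}, with $\rho=P+Q$, gives $m_{zz}=-S_a/A$ at the origin. Therefore
\begin{equation}\label{mz}
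m=\tau^2+\frac{|S_a(p^\circ)|}{2A(p^\circ)}\,z^2+O(|z|^3+|\tau|^3).
\end{equation}

By Borel's theorem, choose a smooth function $\xi$ with this formal solution as its Taylor series. Define $w$ by solving the ordinary differential equation $w_z=J$ with the above data.
Near the origin, the curves $\tau=\mathrm{const}$ then satisfy $\theta=\theta^*=0$ exactly, $P$ is positive, and $m$ and $Q$ are comparable to $z^2+\tau^2$.
Moreover, $mP-(1-m)Q$ vanishes to infinite order at the origin.

Along each of these curves $x_1$ and $y_1$ increase strictly. For small $\tau$ its two projections therefore contain graphs of functions $k(\cdot,\tau)$ and $l(\cdot,\tau)$ over a fixed interval about $0$.
These functions are continuous, and away from the origin $k_\tau=P>0$ and $l_\tau=Q>0$. So they increase strictly with $\tau$.
Hence $x(z,\tau)$ and $y(z,\tau)$ map a small closed rectangle $\overline R$ about the origin homeomorphically onto the closures of domains $U=x(R)$ and $V=y(R)$.

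By (F2) and comparison with \eqref{ind}, we have $k(\cdot,\tau)\le I_{x,y}$ for $(x,y)=p(z,\tau)$, and dually $l(\cdot,\tau)\le I^*_{x,y}$.
So neither member of a couple at level $\tau$ prefers anybody at a level $\tau'\le\tau$. It follows that $p(\overline R)$ is stable.

Let $\gamma$ be the image under $p$ of $(1-m)Q\,dz\,d\tau$ on $R$. By \eqref{jac}, its marginals have densities
\[f=\frac{(1-m)Q}{mP}\ \text{ on }U,\qquad g=1\ \text{ on }V.\]
The function $f-1$ is smooth in $(z,\tau)$ and vanishes to infinite order at the origin, while the Jacobian $mP$ is comparable to $z^2+\tau^2$.
So all derivatives of $f-1$ with respect to $x$ tend to zero at $x^\circ$, and $f$ is smooth in $U$.
After normalisation, $\gamma$ is a stable matching of the required kind.
Finally, by \eqref{mz}, along $\tau=0$ the distance $|x-x^\circ|$ is comparable to $|z|^3$, while $|y-y^\circ|$ is comparable to $|z|$. Thus $T$ is not Lipschitz near $x^\circ$.
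\end{proof}

\section{Examples and applications}\label{s6}

\subsection{Linear preferences}

Suppose that each person values the two attributes of a partner linearly, with a weight depending on his or her own type:
\[a=y_2+\alpha(x)\,y_1,\qquad b=x_2+\beta(y)\,x_1 .\]
Then $X\beta=Y\alpha=0$, so ($H_3$) holds with equality. Theorem \ref{t2}(i) applies wherever
$\alpha_{x_1}>\beta\alpha_{x_2}$ and $\beta_{y_1}>\alpha\beta_{y_2}$.

\subsection{Quality and taste}\label{ss62}

Let
\[a=y_2+a_0(x_1,y_1),\qquad b=x_2+b_0(x_1,y_1),\]
where $a_0,b_0\in C^\infty(\R^2)$ have positive mixed derivatives.
Here $\alpha,\beta$ are independent of $x_2,y_2$, so $S_a=S_b=0$.
Given any bounded domains $U,V$, we can shrink the first coordinates, and then the second coordinates by a much larger factor, so that $U,V\subset K$ and ($H_2'$) holds.
Therefore Theorem \ref{t1} holds for these utilities on arbitrary bounded domains.

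In the case $a_0=b_0=x_1y_1$, we have $\theta+\theta^*=d(x_2+y_2+x_1y_1)$.
So we may take $t=-(x_2+y_2+x_1y_1)$ as the time, and then $P+Q=1$. By \eqref{mass} and \eqref{str}, the function $\xi=x_1$ on $\Gamma_0$ satisfies
\[\xi_t=\partial_z\left(\frac{f\,\xi_z}{f\,\xi_z+g\,(1-\xi_z)}\right).\]
For uniform densities on two domains of equal area, this is the heat equation $\xi_t=\xi_{zz}$.

\subsection{Perturbations}

Let $a=y_2+x_1y_1$ and $b=x_2+x_1y_1+\frac\varepsilon2x_1^2y_2$.
Near the origin ($H_1$)--($H_2$) hold, $S_a=0$ and $S_b=\varepsilon$.
By Theorem \ref{t2}, local regularity holds there for every $\varepsilon\ge0$ and fails for every $\varepsilon<0$.

\subsection{Large finite markets}

The diffeomorphism $T$ predicts the partner of each individual in $U'$ in a large finite market, whichever stable matching is chosen.

\begin{corollary}
Assume the hypotheses of Theorem \ref{t1}. Consider markets of $j$ men and $j$ women in $K$, whose empirical measures converge weakly to $f\,dx$ and $g\,dy$.
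Let $\Gamma_j$ be the set of couples in any stable matching of the $j$-th market. Then for each compact $E\subset U'$,
\[\sup\{|y-Tx|:\ (x,y)\in\Gamma_j,\ x\in E\}\to0\qquad\text{as }j\to\infty.\]
\end{corollary}

\begin{proof}
By uniqueness, the empirical measures of the couples converge weakly to $\gamma$.
So if $(x,y)$ is a limit point of couples of the $\Gamma_j$, with $x\in E$, then $\Gamma\cup\{(x,y)\}$ is stable. We must show that $y=Tx$.

Applying \eqref{vert} to the men $x\pm(0,h)$ and using the continuity of $T$, we get $a(x,y)=a(x,Tx)$.
If $y\ne Tx$, then by (F1) and (F2) there is a number $q$ strictly between $\beta(x,y)$ and $\beta(x,Tx)$.
Let $x'=x+h(1,-q)$, where $h$ is small and has the sign of $\beta(x,y)-q$.
Then $y$ prefers $x'$ to $x$, and $Tx'$ prefers $x$ to $x'$. This contradicts Lemma \ref{lcycle}.
\end{proof}

\end{document}
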